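# Concentration of measure for the eigenvectors of a biased random Hamiltonian: the case of a GUE interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $N\times N$ Hamiltonian $H=H_0+W$, where $H_0$ is deterministic and $W$ is a GUE matrix of any fixed strength. We prove that its eigenvectors obey Lévy's lemma at the same rate as a Haar distributed basis: a phase-independent 1-Lipschitz function of them deviates from its mean by $u\le1$ with probability at most $Ce^{-cNu^2}$. For arbitrary $H_0$, the function may depend on all the eigenvectors of the bulk, where the dressed density of states is bounded below. If the bare levels fill a bounded interval with density bounded below, it may depend on the whole eigenbasis. We deduce the same Gaussian bound, uniformly in time, for multi-time correlation functions restricted to the bulk. With high probability, an observable of a single sample then stays near an explicit equilibrium value at every instant from a fixed time up to $e^{cN}$, with an error controlled by the weight of the initial state outside the bulk.

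## I. Introduction

If a random interaction $W$ is added to a deterministic Hamiltonian $H_0$, do the eigenvectors of one sample behave like the average over all samples? Random matrix models of thermalisation have needed a positive answer since Deutsch [2]. Their predictions are ensemble averages, whereas an experiment has a single Hamiltonian.

Much is known about the averages. The mean squared overlaps between bare and dressed eigenvectors are Lorentzian [7]. Ithier and Ascroft [1] used approximate loop equations to calculate the fourth moments, which govern the mean dynamics.

For the fluctuations there are two general tools. When $H_0=0$, the eigenbasis of a GUE matrix is Haar distributed, and Lévy's lemma on the unitary group [4,5] shows that every Lipschitz function of it fluctuates by $O(N^{-1/2})$. The underlying curvature argument survives when $H_0$ is small compared with $W$ [6], but this is the opposite of the usual physical situation. The second tool, Gaussian concentration, applies to functions that vary slowly with $H$. Eigenvectors do not, since their derivatives contain factors $1/(\lambda_i-\lambda_j)$ of order $N$. Neither does $e^{-itH}$ at long times, which is why the typicality bound of Ithier and Benaych-Georges [3] grows like $t^2/N$.

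Local laws handle particular functions of the eigenvectors, for general Wigner interactions. Finitely many overlaps are asymptotically Gaussian [8]. Matrix elements of observables satisfy eigenstate thermalisation for essentially arbitrary $H_0$, up to factors $N^\varepsilon$ and with failure probability $N^{-D}$ [9]; see also [10,11]. The relaxation of observables is established in [12] with an error $C(t)N^{-1/2+\varepsilon}$. Time-independent variance estimates were derived non-rigorously in [13]. To our knowledge, no Haar-rate concentration inequality for general functions of the eigenbasis was available beyond small $H_0$.

In this article we prove such an inequality for a GUE interaction of any fixed strength (Theorem 1). It covers deviations up to order one. It applies to all bulk eigenvectors when $H_0$ is arbitrary, and to all $N^2$ overlaps when the bare spectrum is regular. We then obtain Gaussian tails at all times for correlation functions restricted to the bulk (Theorem 2). For initial states with little weight outside the bulk, these tails give thermalisation of a single sample at every instant of an exponentially long time interval (Corollary 3).

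The method rests on two observations. Inside a narrow energy window, $H_0$ acts almost as a scalar, so the curvature argument applies to rotations within the window. Once these rotations are averaged out, the small denominators survive only at the window boundaries, and we remove them by placing the boundaries at random. The first observation is a rigorous form of the local rotational invariance used heuristically in [2,14]. The division into two scales is in the spirit of [15], and averaging over a spectral cut goes back to Connes [16].

Sec. II gives the hypotheses and the tools. Sec. III proves the main result, and Sec. IV applies it to the dynamics.

## II. Framework for estimating the fluctuations of the overlaps

### A. Hypotheses

#### 1. Bare and dressed Hamiltonians

The bare Hamiltonian $H_0$ has eigenvalues $\epsilon_1\le\dots\le\epsilon_N$ and eigenvectors $\phi_n$. The interaction $W$ has density proportional to $\exp(-\frac N2\operatorname{Tr}W^2)$ on Hermitian matrices. Any other strength reduces to this one by a change of energy unit.

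The dressed Hamiltonian $H=H_0+W=U\Lambda U^*$ has eigenvalues $\lambda_1<\dots<\lambda_N$ and eigenvectors $\psi_i$, so that $U_{ni}=\langle\phi_n|\psi_i\rangle$ is the matrix of overlaps.

We write $\operatorname{tr}$ for the normalised trace and $\operatorname{osc}$ for the difference between the extreme eigenvalues of a Hermitian matrix. The operator, Hilbert–Schmidt and probabilistic $L^p$ norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_p$. Lipschitz constants on matrices refer to $\|\cdot\|_{HS}$.

#### 2. The bulk

For $\operatorname{Im}z>0$, let $m(z)$ be the solution with positive imaginary part of
$$m=\operatorname{tr}M,\qquad M=(H_0-\omega)^{-1},\qquad \omega=z+m .$$
It is the Stieltjes transform of the dressed density of states $\rho$. We set $\Gamma=\pi\rho$, which is the width of the Lorentzian in [1].

By [17], $\omega$ extends continuously to the real axis and maps it homeomorphically onto the graph of
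$$v(u)=\inf\{v\ge0:\operatorname{tr}|H_0-u-iv|^{-2}\le1\}.$$
On the real axis we therefore have $|m|\le1$ and $\operatorname{tr}|M|^2\le1$, the latter with equality on the support of $\rho$. Except at finitely many points, $\omega'=1/(1-\operatorname{tr}M^2)$, and
$$\operatorname{Re}\omega'\ge\tfrac12,\qquad |1-\operatorname{tr}M^2|\ge2\operatorname{tr}(\operatorname{Im}M)^2\ge2\Gamma^2. \tag{1}$$

Fix $0<\kappa\le1$, and let $\gamma_i$ be the smallest solution of $\int_{-\infty}^{\gamma_i}\rho=i/N$. The bulk energies and indices are
$$\mathcal B_\kappa=\{x:\Gamma(x)\ge\kappa\},\qquad J_\kappa=\{i:\gamma_i\in\mathcal B_\kappa\}.$$
By (1), $|(\Gamma^3)'|\le3/2$. The $\kappa^3/2$-neighbourhood of $\mathcal B_\kappa$ thus lies in $\mathcal B_{\kappa/2}$. That set has measure at most $2\pi/\kappa$, and $\omega'$ and $M'$ are bounded on it.

Unless stated otherwise, positive constants $c,C$ depend only on $\kappa$. Limits $N\to\infty$ are uniform in $H_0$. We may assume that $N$ is large, since bounded $N$ is absorbed in the constants.

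#### 3. Regular bare spectra

We call $H_0$ *$\kappa$-regular* if $\epsilon_N-\epsilon_1\le1/\kappa$ and every interval $[u-\kappa,u+\kappa]$ with $u\in[\epsilon_1,\epsilon_N]$ contains more than $4\kappa^2N$ bare levels. This holds for some fixed $\kappa$, at any fixed coupling, if the levels fill a bounded interval with density bounded below.

For such $H_0$, the curve $\omega(\mathbb R)$ stays at distance more than $\kappa$ from $[\epsilon_1,\epsilon_N]$, so $\|M\|\le1/\kappa$. On each side of that interval $v$ is monotone. Hence $\rho$ is supported on one interval $[E_-,E_+]$, and $M(E_\pm)$ is a definite matrix with $\|M^{-1}\|\le1+1/\kappa$.

Let $u_+=\omega(E_+)$ and $\epsilon_N\le u\le u_+$. Then $v(u)^2\ge\kappa(u_+-u)$. Otherwise $u+iv(u)$ would be closer than $u_+$ to every $\epsilon_n$, although $\operatorname{tr}|M|^2=1$ at both points. The lower edge is symmetric, so (1) gives
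$$\Gamma(x)^2\ge c\min(x-E_-,E_+-x)\quad\text{on }[E_-,E_+]. \tag{2}$$

We treat two cases together:

- **(a)** $H_0$ is arbitrary and $J=J_\kappa$.
- **(b)** $H_0$ is $\kappa$-regular and $J=\{1,\dots,N\}$.

### B. Tools

#### 1. Gaussian concentration

The $u$-neighbourhood of a set of matrices of probability at least $1/2$ has probability at least $1-e^{-Nu^2/2}$. The Maurey–Pisier inequality [18] states that
$$\|f-\mathbb Ef\|_p\le C\sqrt{p/N}\,\big\||\nabla f|\big\|_p,\qquad p\ge2. \tag{3}$$
It is enough that $f$ be locally Lipschitz where $H$ has simple spectrum. Indeed, the proof integrates along the arc $W\cos\vartheta+W'\sin\vartheta$, with $W'$ an independent copy. Almost surely this arc avoids the degenerate matrices, which have codimension three.

#### 2. Comparison with the free model

Let $X=A_0+\sum g_\beta A_\beta$ be a $d\times d$ matrix with Hermitian coefficients and independent standard Gaussian $g_\beta$. Define $X_{\rm free}$ by replacing the $g_\beta$ with a free semicircular family. Set $\sigma^2=\|\sum A_\beta^2\|$ and $\mathsf v^2=\|\operatorname{Cov}X\|$.

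Theorem 2.1 of [19] states that, with probability at least $1-e^{-s^2}$, the spectrum of $X$ lies within
$$C\big(\sqrt{\mathsf v\sigma}\,(\log d)^{3/4}+\mathsf vs\big) \tag{4}$$
of that of $X_{\rm free}$. For $X=H$ we have $\sigma=1$ and $\mathsf v^2=1/N$, and Theorem 2.8 of [19] gives
$$\|\mathbb E(H-z)^{-1}-M(z)\|\le N^{-1}(\operatorname{Im}z)^{-5}.$$

We use two consequences of this last bound. First, smoothing by the Poisson kernel shows that
$$\Big\|\mathbb Ef(H)-\frac1\pi\int f\,\operatorname{Im}M\Big\|\to0 \tag{5}$$
uniformly over $f$ with bounded $L^1$ norm and Lipschitz constant. Second, write $\arctan\frac{\lambda-x}\eta=\int_\eta^\infty\operatorname{Re}(\lambda-x-iy)^{-1}dy$ and use (3) and $\rho\le1/\pi$. This gives
$$\sup_x\Big|\frac1N\#\{i:\lambda_i\le x\}-\int_{-\infty}^x\rho\Big|\to0\quad\text{in probability.} \tag{6}$$

#### 3. Observables in a narrow energy shell

**Lemma 1.** *Consider either of the following situations.*

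- *$x\in\mathcal B_\kappa$ and $\alpha=1/2$. Here $Y=W+2\operatorname{Re}m(x)$, or $Y=A-\operatorname{tr}(A|M(x)|^2)$ with $A$ a deterministic Hermitian contraction.*
- *$H_0$ is $\kappa$-regular, $x=E_\pm$, $\alpha=3/4$ and $Y=W+2m(x)$.*

*There is $C=C(\kappa)$ such that, for each fixed $0<\ell\le1$, with probability tending to one,*
$$\pm Y\le C\ell^\alpha\big(1+\ell^{-2}(H-x)^2\big). \tag{7}$$

*Proof.* We first work in the free model, using creation operators as in [20]. Let $e_\beta$ be an orthonormal basis of Hermitian matrices and $l_\beta$ the creation operators on the full Fock space. With $L=N^{-1/2}\sum e_\beta\otimes l_\beta$, we have $W_{\rm free}=L+L^*$ and $L^*BL=\operatorname{tr}B$ for every matrix $B$.

Let $\psi$ be a unit vector and $y=(H_{\rm free}-x)\psi$. We claim that
$$|\langle\psi|Y_{\rm free}|\psi\rangle|\le C_1\|y\|^\alpha. \tag{8}$$
We may assume $\|y\|\le1$. Since $\operatorname{tr}|M|^2=1$, the operators $S_+=M^*L$ and $S_-=ML$ are isometries. Put $\xi_+=(L^*+m)\psi$ and $\xi_-=(L^*+\bar m)\psi$. From $H_0-x=M^{-1}+m$ and its adjoint we get $(1+S_\pm^*)\xi_\pm=S_\pm^*y$. Hence
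$$\|(1+S_\pm)\xi_\pm\|^2=2\operatorname{Re}\langle\xi_\pm|(1+S_\pm^*)\xi_\pm\rangle\le2\|\xi_\pm\|\,\|y\|. \tag{9}$$

*In the bulk*, let $\approx$ denote equality up to $O(\|y\|^{1/2})$. By (9), $\xi_\pm\approx-S_\pm\xi_\pm$. Therefore $\langle\xi_+|\xi_-\rangle\approx\operatorname{tr}(M^2)\langle\xi_+|\xi_-\rangle$, and (1) gives $\langle\xi_+|\xi_-\rangle\approx0$. In the same way,
$$\langle\xi_+|A|\xi_-\rangle\approx0,\qquad\langle\xi_\pm|A|\xi_\pm\rangle\approx\operatorname{tr}(A|M|^2)\|\xi_\pm\|^2.$$
Now use the identities
$$2i\Gamma\psi=\xi_+-\xi_-,\qquad2i\Gamma L^*\psi=m\xi_--\bar m\xi_+.$$
They yield $\|\xi_+\|^2+\|\xi_-\|^2\approx4\Gamma^2$, then $\langle\psi|A|\psi\rangle\approx\operatorname{tr}(A|M|^2)$ and $\operatorname{Re}\langle\psi|L^*\psi\rangle\approx-\operatorname{Re}m$. This is (8).

*At an edge*, $M$ is Hermitian and we drop the subscripts. The vector $\zeta=(1+S)\psi$ satisfies $\zeta=M(y-\xi)$ and $(1+S^*)M^{-1}\zeta=y$. Thus $\langle\zeta|M^{-1}\zeta\rangle=\langle\psi|y\rangle$. Since $M$ is definite, $\|\zeta\|$ and $\|\xi\|$ are $O(\|y\|^{1/2})$. Then (9) gives $\xi=-S\xi+O(\|y\|^{3/4})$, so
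$$(1+S^*)\psi=S^*\zeta=\operatorname{tr}(M^3)\,\xi+O(\|y\|^{3/4}).$$
Applying $2\operatorname{Re}\langle\psi|\cdot\rangle$ gives $\|\zeta\|^2=\operatorname{tr}(M^3)\langle\psi|Y_{\rm free}|\psi\rangle+O(\|y\|^{3/4})$. As $|\operatorname{tr}M^3|\ge1$, (8) follows.

*Return to the random matrix.* Put $h=(H-x)/\ell$ and $Y'=Y/(2C_1\ell^\alpha)$. For $|\theta|\le1$, define
$$X_\theta=\begin{pmatrix}-1&h\\h&1-\theta Y'\end{pmatrix},\qquad\Sigma_\theta=1+h^2-\theta Y'.$$
Then $\Sigma_\theta$ is the Schur complement of $X_\theta$. In the free model, (8) gives $\Sigma_\theta\ge(1+h^2)/2$, so that
$$X_\theta^{-1}=\binom h1\Sigma_\theta^{-1}\,(h\;\;1)-\begin{pmatrix}1&0\\0&0\end{pmatrix}$$
has norm at most $2$.

For fixed $\ell$, the random $X_\theta$ has $\sigma=O(1)$ and $\mathsf v=O(N^{-1/2})$. Apply (4) on a fine finite grid of $\theta$, and use that $\|W\|\le3$ with probability tending to one. With probability tending to one, $X_\theta$ is then invertible for all $|\theta|\le1$, and so is $\Sigma_\theta$. Since $\Sigma_0>0$, continuity gives $\Sigma_{\pm1}>0$, which is (7). ∎

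#### 4. Rotations inside a block

A *block* $b$ is a set of $K_b$ consecutive indices. Let $P_b$ be its spectral projector and $\Lambda_b$ its diagonal matrix of eigenvalues. Choose an orthonormal frame $U_b$ of the range of $P_b$, and put $a_b=U_b^*H_0U_b$.

Given $\Lambda$, the matrix $U$ has density proportional to $\exp(N\operatorname{Tr}H_0U\Lambda U^*)$ with respect to Haar measure. Take a partition into blocks that depends only on $\Lambda$, and condition on $\Lambda$ and all the $P_b$. Up to phases, the eigenvectors are then the columns of the matrices $U_bV_b$, where the $V_b\in SU(K_b)$ are independent with densities proportional to
$$\exp\big(N\operatorname{Tr}a_bV_b\Lambda_bV_b^*\big). \tag{10}$$

With a constant $c_0$ to be fixed in Lemma 3, we call $b$ *good* if
$$K_b\ge c_0N\quad\text{and}\quad N\operatorname{osc}(\Lambda_b)\operatorname{osc}(a_b)\le10^{-3}K_b. \tag{11}$$
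This property depends only on $\Lambda$ and $P_b$.

**Lemma 2.** *Under this conditional law, a 1-Lipschitz function $f$ of the $V_b$ of good blocks satisfies $\mathbb E\,e^{cN|f-\mathbb Ef|^2}\le2$. In particular $\operatorname{Var}f\le C/N$.*

*Proof.* Along a geodesic $Ve^{sX}$, the second derivative of the exponent in (10) is $-N\operatorname{Tr}([X,V^*a_bV][X,\Lambda_b])$. Its modulus is at most $N\operatorname{osc}(a_b)\operatorname{osc}(\Lambda_b)\|X\|_{HS}^2$. The Ricci curvature of $SU(K)$ is $K/2$, so the product measure has Bakry–Émery curvature at least $c_0N/4$. The Bakry–Émery theorem [5, Sec. 4.4] gives the tail bound $2e^{-c_0Nu^2/8}$, and the claim follows. ∎

#### 5. Energy windows

Let $I_k=[2k\ell,(2k+1)\ell]$ and choose *cuts* $x_k\in I_k$. They divide the line into windows $(x_k,x_{k+1}]$, and hence divide the indices into blocks.

In case (a) we use all $k\in\mathbb Z$, and call window $k$ *active* if $2k\ell$ is within $4\ell$ of $\mathcal B_\kappa$. In case (b) we use only the $I_k$ contained in $[E_-+\ell_0,E_+-\ell_0]$. The two outer windows are then half-lines, and every window is called active.

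**Lemma 3.** *One can choose $\ell_0,\ell,c_0,c_1$, depending only on $\kappa$, so that the number of active windows is bounded and the following holds. There is a set $\mathcal G_1$ of probability at least $1-e^{-cN}$ such that every $H$ with simple spectrum in its $c_1$-neighbourhood $\mathcal G$ satisfies, for all choices of cuts:*

1. *$\|W\|\le4$, and $|\lambda_i-\gamma_i|\le\ell$ whenever $\lambda_i$ or $\gamma_i$ lies in $\mathcal B_\kappa$. In particular, only blocks of active windows meet $J$.*
2. *The block of an active window, or of a neighbour of one, is good and has $\operatorname{osc}\Lambda_b\le1$. This remains true if the endpoints are moved by up to $\ell/4$.*
3. *For the bounded windows among these, (11) holds with $4\ell$ in place of $\operatorname{osc}\Lambda_b$.*

*Proof.* Consider case (a) with $\ell\le\kappa^3/20$. The windows in question lie in $\mathcal B_{\kappa/2}$, so their number is bounded. Let $\mathcal G_0$ be the event that $\|W\|\le3$, that the supremum in (6) is at most $c_1$, and that (7) holds for $W$ at the points $x=2k\ell$ of these windows. Its probability exceeds $1/2$ for large $N$. Let $\mathcal G_1$ be its $c_1$-neighbourhood.

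A matrix in $\mathcal G$ is within $2c_1$ of some $\tilde H\in\mathcal G_0$. By Weyl's inequality, its supremum in (6) is at most $2c_1$. For $c_1$ small compared with $\kappa\ell$, this gives item 1 and $K_b\ge\kappa\ell N/(8\pi)$.

A unit vector $\psi$ in the range of $P_b$ satisfies $\|(\tilde H-x)\psi\|\le5\ell$. By (7),
$$\langle\psi|H_0|\psi\rangle=x+2\operatorname{Re}m(x)+O(\sqrt\ell).$$
Hence $4\ell N\operatorname{osc}(a_b)/K_b\le C\sqrt\ell$, with $C$ independent of $\ell$. It suffices to take $\ell$ small.

In case (b), we add two requirements to $\mathcal G_0$. The spectrum must lie within $\ell_0$ of $[E_-,E_+]$, which (4) allows, and (7) must hold at $E_\pm$ with parameter $\ell_0$. For $\ell\le\ell_0/10$ and small $c_1$, an outer block has $\operatorname{osc}\Lambda_b\le C\ell_0$ and $\operatorname{osc}a_b\le C\ell_0^{3/4}$. By (2), it has $K_b\ge c\ell_0^{3/2}N$. Thus
$$N\operatorname{osc}(\Lambda_b)\operatorname{osc}(a_b)/K_b\le C\ell_0^{1/4}.$$
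Fix $\ell_0$ small. By (2), the other windows lie in $\mathcal B_{\kappa'}$ with $\kappa'=c\sqrt{\ell_0}$, and we choose $\ell$ and $c_1$ as in case (a). ∎

## III. Concentration of the eigenvectors

We can now state the main result.

**Theorem 1.** *Let $W$ be a GUE matrix, and assume (a) or (b). Let $F$ be a real function of $(\psi_i)_{i\in J}$ that does not depend on their phases and satisfies*
$$|F(\psi)-F(\psi')|^2\le\sum_{i\in J}\|\psi_i-\psi_i'\|^2.$$
*Then, with $c,C$ depending only on $\kappa$,*
$$\boxed{\ \mathbb P(|F-\mathbb EF|>u)\le Ce^{-cNu^2}\quad(0\le u\le1),\qquad\operatorname{Var}F\le\frac CN.\ }$$

The rate is optimal already for $H_0=0$. The theorem applies, for instance, to a Schmidt coefficient of an eigenstate, or to the norm of any submatrix of overlaps with columns in $J$. It also controls $\langle\psi_i|A|\psi_i\rangle$ to a fixed accuracy, simultaneously for all $i\in J$ and exponentially many bounded observables $A$.

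Some restriction like (a) or (b) is necessary. A degenerate pair of bare levels very far from the others produces a random basis of a plane, which does not concentrate. At a cusp of $\rho$, matrix elements fluctuate by more than $N^{-1/2}$ [10].

We first assume $|F|\le2$. Convolution on the unitary group preserves the hypotheses, so we may also assume that $F$ is smooth. The proof has three steps:

- average $F$ over the rotations inside the windows and over the positions of the cuts;
- show that the result has a bounded gradient as a function of $H$, in the sense of $N$-th moments;
- apply Gaussian concentration.

### A. Averaging inside the windows

Let $F_{\mathbf x}$ be the conditional expectation of $F$ given $\Lambda$ and the projectors defined by the cuts $\mathbf x=(x_k)$. Let $\bar F$ be the average of $F_{\mathbf x}$ over independent uniform cuts $x_k\in I_k$. By Lemmas 2 and 3,
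$$\|1_{\mathcal G}(F-\bar F)\|_p\le C\sqrt{p/N}. \tag{12}$$

For a fixed partition of the indices, (10) shows that $F_{\mathbf x}$ is a smooth function of $H$ on the set of simple spectra. The probability of each partition is a locally Lipschitz function of $\Lambda$. Hence $\bar F$ is locally Lipschitz on that set.

For a function $f$ of $H$, define the anti-Hermitian matrix $Zf$ by
$$\frac d{ds}f(e^{sX}He^{-sX})\Big|_{s=0}=\operatorname{Tr}(X^*Zf)\qquad\text{for all }X=-X^*.$$
First order perturbation theory gives
$$|\nabla f|^2=\sum_i(\partial_{\lambda_i}f)^2+2\sum_{i<j}\frac{|\langle\psi_i|Zf|\psi_j\rangle|^2}{(\lambda_j-\lambda_i)^2}. \tag{13}$$

### B. Gradient of the averaged function

We prove that
$$\big\|1_{\mathcal G}|\nabla\bar F|^2\big\|_N\le C. \tag{14}$$

#### 1. Derivatives at a fixed partition

Put $Z_{\mathbf x}=ZF_{\mathbf x}$. Like $F_{\mathbf x}$, it depends only on $\Lambda$ and the projectors. Rotations inside a block leave $F_{\mathbf x}$ unchanged, so $P_bZ_{\mathbf x}P_b=0$. We claim that on $\mathcal G$
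$$\|Z_{\mathbf x}\|_{HS}\le C,\qquad\sum_i(\partial_{\lambda_i}F_{\mathbf x})^2\le C. \tag{15}$$

Take $X$ with vanishing diagonal blocks and $\|X\|_{HS}=1$, and move the frames to $e^{sX}U_b$. Differentiating the integrand $F$ contributes at most $1$. Differentiating the densities (10) contributes the conditional covariance of $F$ with
$$N\sum_b\operatorname{Tr}(\dot a_bV_b\Lambda_bV_b^*),$$
where only the blocks meeting $J$ matter. Since $P_b[H,X]P_b=0$,
$$\dot a_b=U_b^*[H_0,X]U_b=-U_b^*[W,X]U_b .$$
Thus $\sum_b\|\dot a_b\|_{HS}^2\le64$, and the sum above is $8N$-Lipschitz in the $V_b$. By Lemma 2 the covariance is bounded.

A unit variation $\dot\Lambda$ of the eigenvalues gives instead the covariance with $N\sum_b\operatorname{Tr}(a_bV_b\dot\Lambda_bV_b^*)$. This function is $9N$-Lipschitz, because $\operatorname{osc}a_b\le\operatorname{osc}\Lambda_b+2\|W\|\le9$. This proves (15).

#### 2. Revealing the eigenvectors near a cut

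Call a cut *relevant* if it borders an active window. There are boundedly many relevant cuts. Take one of them, $x_k$, fix all the other cuts, and condition on $\Lambda$. Let $i_-,\dots,i_+$ be the indices in the two windows adjacent to $x_k$. Below, $i$ runs over the indices with $\lambda_i$ at distance less than $\ell/4$ from $I_k$.

Let $\mathcal D_i$ be the σ-algebra generated by the projectors of the other windows, of the block $\{i_-,\dots,i\}$, and of the single indices $i+1,\dots,i_+$. As $i$ decreases, these σ-algebras increase, and $\psi_i$ is revealed in passing from $\mathcal D_i$ to $\mathcal D_{i-1}$.

Suppose that $Y_i\ge0$ is $\mathcal D_{i-1}$-measurable, and that $\mathbb E[e^{cNY_i}|\mathcal D_i]\le2$ on a $\mathcal D_i$-measurable event containing $\mathcal G$. Successive conditioning gives $\mathbb E[1_{\mathcal G}e^{cN\sum Y_i}]\le2^N$. Since $y^{2N}\le(2/c)^{2N}e^{cNy}$ for $y\ge0$,
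$$\Big\|1_{\mathcal G}\sum_iY_i\Big\|_{2N}\le C. \tag{16}$$

This applies to
$$Y_i=\langle\psi_i|T_i|\psi_i\rangle/\operatorname{Tr}T_i \tag{17}$$
for any $\mathcal D_i$-measurable matrices $T_i\ge0$, with the convention $0/0=0$. Indeed, the block $\{i_-,\dots,i\}$ is good on $\mathcal G$. By convexity it suffices to take $T_i=|\xi\rangle\langle\xi|$ with $\|\xi\|=1$. The function $\langle\xi|\psi_i\rangle$ is 1-Lipschitz in $V_b$. It is centred, because (10) is invariant under $V_b\mapsto e^{2\pi i/K_b}V_b$. Lemma 2 then gives the required exponential moment.

The same statements hold when the eigenvectors are revealed upwards. We denote by $\mathcal U_j$ the corresponding σ-algebra, with block $\{j,\dots,i_+\}$ and single indices $i_-,\dots,j-1$.

#### 3. The small denominators

The matrix $Z\bar F$ is the average of $Z_{\mathbf x}$ over the cuts. By (15), the pairs with $\lambda_j-\lambda_i\ge\ell/4$ contribute at most $C$ to (13) on $\mathcal G$.

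For a closer pair, $[\lambda_i,\lambda_j]$ meets at most one $I_k$. On $\mathcal G$, the element $\langle\psi_i|Z_{\mathbf x}|\psi_j\rangle$ vanishes unless $x_k\in[\lambda_i,\lambda_j)$ and this cut is relevant. By convexity we may treat one relevant cut at a time, with the others fixed. Write $Z_s$ for $Z_{\mathbf x}$ at $x_k=s$.

For close pairs $i<j$, let $\nu_{ij}$ be Lebesgue measure on $I_k\cap[\lambda_i,\lambda_j)$ divided by $\lambda_j-\lambda_i$. For all other pairs set $\nu_{ij}=0$. Each $\nu_{ij}$ has mass at most one, so for close pairs
$$\frac1{(\lambda_j-\lambda_i)^2}\Big|\frac1\ell\int_{I_k}\langle\psi_i|Z_s|\psi_j\rangle\,ds\Big|^2\le\frac1{\ell^2}\int|\langle\psi_i|Z_s|\psi_j\rangle|^2\,\nu_{ij}(ds).$$
The small denominator has disappeared. The sum of the integrals on the right is $\sum_i\langle\psi_i|T_i|\psi_i\rangle$, where
$$T_i=\sum_j\int Z_s|\psi_j\rangle\langle\psi_j|Z_s^*\,\nu_{ij}(ds).$$
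Only $j>i$ and $s\ge\lambda_i$ occur here, so $T_i$ is $\mathcal D_i$-measurable. Its trace is
$$\operatorname{Tr}T_i=\sum_j\langle\psi_j|T_{ij}|\psi_j\rangle,\qquad T_{ij}=\int Z_s^*Z_s\,\nu_{ij}(ds).$$
Only $s<\lambda_j$ occurs in $T_{ij}$, so it is $\mathcal U_j$-measurable. By (15), $\operatorname{Tr}T_{ij}\le C$ on $\mathcal G$.

The upward form of (16) and (17) gives $\|1_{\mathcal G}\operatorname{Tr}T_i\|_{2N}\le C$ for each $i$. Taking the maximum over $i$ costs a factor $N^{1/(2N)}\le2$. The downward form and Hölder's inequality then give
$$\Big\|1_{\mathcal G}\sum_i\langle\psi_i|T_i|\psi_i\rangle\Big\|_N\le\Big\|1_{\mathcal G}\max_i\operatorname{Tr}T_i\Big\|_{2N}\Big\|1_{\mathcal G}\sum_iY_i\Big\|_{2N}\le C.$$
This bounds the second sum in (13).

#### 4. An eigenvalue crossing a cut

The derivative $\partial_{\lambda_i}\bar F$ has two parts. The first is the average of $\partial_{\lambda_i}F_{\mathbf x}$, which is controlled by (15).

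The second appears when $\lambda_i$ is interior to some $I_k$. It is the average, over the other cuts, of $(F_i^--F_i^+)/\ell$, where $F_i^\pm$ is the value of $F_{\mathbf x}$ with $x_k$ just above or just below $\lambda_i$. On $\mathcal G$ it vanishes unless the cut is relevant. We again fix $k$ and the other cuts.

Let $\mathcal F_i^\pm$ be the σ-algebras of these two partitions. Let $F_i^0$ be the conditional expectation of $F$ for their common refinement, in which $\{i\}$ is a block. The variable $Y_i=|F_i^0-F_i^+|^2$ depends only on $\mathcal F_i^+$ and $\psi_i$. Since the blocks are independent, $\psi_i$ has the same law given $\mathcal D_i$ as given $\mathcal F_i^+$. Jensen's inequality and Lemma 2 give
$$\mathbb E[e^{cNY_i}|\mathcal D_i]\le\mathbb E\big[e^{cN|F-F_i^+|^2}\big|\mathcal F_i^+\big]\le2$$
whenever the blocks of $\mathcal F_i^+$ that meet $J$ are good.

Thus (16) bounds $\sum_i|F_i^0-F_i^+|^2$, and its upward form bounds $\sum_i|F_i^0-F_i^-|^2$. This controls the first sum in (13) and proves (14).

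### C. End of the proof

Let $\theta(H)\in[0,1]$ be a $1/c_1$-Lipschitz function equal to one on $\mathcal G_1$ and to zero outside $\mathcal G$. By (3), (14) and $|\bar F|\le2$, the function $\theta\bar F$ is within $C\sqrt{p/N}$ of its mean in $L^p$, for $2\le p\le N$. We combine this with (12) and with $\mathbb P(\mathcal G_1^c)^{1/p}\le e^{-cN/p}\le C\sqrt{p/N}$ to get
$$\|F-\mathbb EF\|_p\le C\sqrt{p/N},\qquad2\le p\le N. \tag{18}$$
Markov's inequality with $p=cNu^2$ gives the tail bound for $|F|\le2$.

For general $F$, subtract a median and truncate at $\pm2$. The truncated function has median zero, so by (18) its mean is $O(N^{-1/2})$. Hence $\mathbb P(|F|>u)\le Ce^{-cNu^2}$ for $u\le1$. Since $|F|\le2\sqrt N$, it follows that $\mathbb EF^2\le C/N$. Both claims of Theorem 1 follow. ∎

## IV. Concentration of the dynamics at all times

### A. Results

**Theorem 2.** *Let $H_0$ be arbitrary and $W$ a GUE matrix. Let $\varrho$ be a density matrix and $A_1,\dots,A_{r-1}$ contractions, all deterministic. Let $f_1,\dots,f_r$ be Borel functions with $|f_j|\le1$ that vanish outside $\mathcal B_\kappa$, and put*
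$$\Phi=\operatorname{Tr}\big[\varrho\,f_1(H)A_1f_2(H)\cdots A_{r-1}f_r(H)\big].$$
*Then for all $u\ge0$, with $c,C$ depending only on $\kappa$ and $r$,*
$$\boxed{\ \mathbb P(|\Phi-\mathbb E\Phi|>u)\le Ce^{-cNu^2}.\ }$$

No smoothness is assumed. The choice $f_j(x)=e^{it_jx}1_{\mathcal B_\kappa}(x)$ covers correlation functions in any time order, with constants independent of the times.

We next remove the restriction to the bulk, at the price of an explicit error. Let $\langle A\rangle_t=\operatorname{Tr}(Ae^{-itH}\varrho\,e^{itH})$. The local density of states of $\varrho$, its weight outside the bulk, and the equilibrium value of $A$ are
$$\mu(dx)=\frac1\pi\operatorname{Tr}(\varrho\operatorname{Im}M(x))\,dx,\qquad\mu_{\rm out}=\mu(\mathbb R\setminus\mathcal B_\kappa),\qquad\langle A\rangle_{\rm eq}=\int\operatorname{tr}(A|M|^2)\,d\mu.$$

**Corollary 3.** *For $\kappa,\varepsilon>0$ there are $c,t_0,N_0>0$ with the following property. Let $N\ge N_0$, let $W$ be a GUE matrix, and fix any $H_0$, any state $\varrho$ and any Hermitian contraction $A$. With probability at least $1-e^{-cN}$,*
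$$\sup_{0\le t\le e^{cN}}|\langle A\rangle_t-\mathbb E\langle A\rangle_t|\le\varepsilon+4\sqrt{\mu_{\rm out}},\qquad\sup_{t_0\le t\le e^{cN}}|\langle A\rangle_t-\langle A\rangle_{\rm eq}|\le\varepsilon+4\sqrt{\mu_{\rm out}}.$$
*If $H_0$ is $\kappa$-regular, the terms in $\mu_{\rm out}$ can be dropped, for every initial state.*

Applied to a basis of observables of a subsystem of fixed dimension, this controls its reduced density matrix. The exponential time scale cannot be improved. By Dirichlet's approximation theorem, $\|e^{-itH}-1\|\le\varepsilon$ for some $t$ between $t_0$ and $t_0(C/\varepsilon)^N$, and the initial state then recurs.

Theorem 1 treats the eigenvectors at a fixed value of the numbers $f_j(\lambda_i)$. To prove Theorem 2, we show that only coarse averages of these numbers matter, and that those averages concentrate.

### B. Rough functions of the eigenvalues

**Lemma 4.** *If $f$ is a Borel function with $|f|\le1$ that vanishes outside $\mathcal B_\kappa$, then for $p\ge2$*
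$$\Big\|\frac1N\sum_if(\lambda_i)-\int f\rho\Big\|_p\le C\sqrt{p/N}.$$

*Proof.* Splitting $f$ into boundedly many pieces, we may take it real and supported in an interval $I$ of length $\kappa^3/8$ that meets $\mathcal B_\kappa$. The $\kappa^3/4$-neighbourhood $I'$ of $I$ lies in $\mathcal B_{\kappa/2}$.

The eigenvalues form a determinantal process [21] with the finite rank kernel
$$\mathcal K(x,y)=\frac N{(2\pi i)^2}\oint dz\int dw\,\frac{e^{N(g_y(w)-g_x(z))}}{w-z},\qquad g_x(z)=\tfrac12(z-x)^2+\operatorname{tr}\log(z-H_0).$$
Here $z$ encircles the $\epsilon_n$, and $w$ runs upwards on a vertical line disjoint from that contour. Put $g^*(x)=\operatorname{Re}g_x(\omega(x))$. We multiply $\mathcal K$ by $e^{N(g^*(x)-g^*(y))}$, which does not change the process.

Let $x,y\in I$. As in [22], we take $z$ on the boundary of $\{\operatorname{tr}|H_0-z|^{-2}>1\}$, which consists of points $\omega(s)$ and their conjugates. This region lies within distance one of the bare levels. Its boundary meets a vertical line at most twice and a horizontal line at most $2N$ times, so its length is at most $8N$. Since $g_x'(\omega(s))=s-x$, (1) gives
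$$\operatorname{Re}g_x(\omega(s))-g^*(x)\ge(s-x)^2/4. \tag{19}$$

Move the other contour to $w=\operatorname{Re}\omega(y)+iv$. With $q=v^2-\Gamma(y)^2$, Jensen's inequality and $\operatorname{tr}|M(y)|^2=1$ give
$$\operatorname{Re}g_y(w)-g^*(y)=\tfrac12\operatorname{tr}\log(1+q|M(y)|^2)-\tfrac q2\le\tfrac12\big(\log(1+q)-q\big)\le-c(|v|-\Gamma(y))^2.$$

For $s\in I'$, (1) also gives $|w-z|^2\ge c\,|s-y|\,\big||v|-\Gamma(y)\big|$. This part of the double integral is therefore $O(N\cdot N^{-1/4}\cdot N^{-1/4})$. For $s\notin I'$ we have $|w-z|\ge c$, and the contribution is exponentially small by (19).

Moving the line produces a residue at $w=z$. It is the integral of the entire function $e^{N(g_y-g_x)}$ from $\overline{\omega(y)}$ to $\omega(y)$, which is explicit. Altogether,
$$\mathcal K(x,y)=e^{N(g^*(x)-\operatorname{Re}g_x(\omega(y)))}\,\frac{\sin(N\Gamma(y)(x-y))}{\pi(x-y)}+O(\sqrt N).$$
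The prefactor is at most one by (19). Hence $\mathcal K(x,x)=N\rho(x)+O(\sqrt N)$ and $\iint_{I^2}|\mathcal K|^2\le CN$.

Finally, $|\det(1+T)|\le\exp(\operatorname{Re}\operatorname{Tr}T+\frac12\|T\|_{HS}^2)$ for any finite rank $T$. For $|\theta|\le1$ this gives
$$\mathbb E\,e^{\theta\sum f(\lambda_i)}=\det\big(1+(e^{\theta f}-1)\mathcal K\big)_{L^2(I)}\le\exp\Big(\theta N\!\int\! f\rho+C|\theta|\sqrt N+C\theta^2N\Big).$$
Chernoff's bound completes the proof. ∎

### C. Loop equations inside a block

Let $V\in U(K)$ have density proportional to $\exp(gK\operatorname{Tr}aV\Delta V^*)$. Here $|g|\le10^{-3}$, $a$ is a Hermitian contraction, and $\Delta$ is diagonal with entries in $[0,1]$. Let $D_1,\dots,D_r$ and $D_1',\dots,D_r'$ be diagonal contractions, and write $D_S=\prod_{j\in S}D_j$.

A *word* $Q$ is a product of letters. Each letter is a fixed contraction or one of the *rotated* matrices $V\Delta V^*$ and $VD_jV^*$, with each $j$ used at most once. Let $Q'$ be the same word with $D'$ in place of $D$. Define
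$$\delta_n=\sup_{Q\text{ with at most }n\text{ letters}}\|\mathbb EQ-\mathbb EQ'\|,\qquad\eta_n=\max_{S,\ 0\le k\le n}|\operatorname{tr}(D_S-D_S')\Delta^k|.$$
The next lemma adapts the uniqueness argument for loop equations in [6].

**Lemma 5.** $\ \sum_{n\ge1}10^{-n}\delta_n\le3\sum_{n\ge1}10^{-n}\eta_n+C/K$.

*Proof.* Let $Q$ have $n$ letters. If the first is fixed, then $\|\mathbb EQ-\mathbb EQ'\|\le\delta_{n-1}$, with $\delta_0=0$.

Otherwise, integrate by parts along $V\mapsto e^{ise_\beta}V$, multiply on the left by $e_\beta$, and sum over an orthonormal basis of Hermitian matrices. This gives
$$\mathbb EQ+\sum_{k=1}^ns_k\,\mathbb E\big[\operatorname{tr}(Q_{\le k})\,Q_{>k}\big]+g\,\mathbb E\big[[V\Delta V^*,a]\,Q\big]=0.$$
Here $Q_{\le k}$ consists of the first $k$ letters and $Q_{>k}$ of the others. The coefficient $s_k\in\{0,\pm1\}$ is the indicator that letter $k+1$ is rotated, minus the indicator that letter $k$ is.

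Each trace is $2n/\sqrt K$-Lipschitz. As in Lemma 2, it can be replaced by its mean at a cost $Cn/K$. Now subtract the equation for $Q'$. A term with $k<n$ contributes at most $\delta_k+\delta_{n-k}$. The term $k=n$ contributes at most $\eta_n$ if all letters are rotated, and at most $\delta_{n-1}$ otherwise, by cyclicity of the trace. Thus
$$\delta_n\le3\sum_{k<n}\delta_k+\eta_n+2|g|\delta_{n+2}+Cn^2/K.$$
Multiply by $10^{-n}$ and sum; the series converge because $\delta_n\le2$. The terms in $\delta$ on the right total at most $\frac13+\frac15$ of the left side. ∎

### D. Proof of Theorem 2

Use case (a) of Lemma 3 with $\kappa/2$ in place of $\kappa$, and fix the cuts $x_k=2k\ell$. For diagonal contractions $D=(D_1,\dots,D_r)$ supported in $J=J_{\kappa/2}$, let $\Phi(D,U)$ denote $\Phi$ with $UD_jU^*$ in place of $f_j(H)$. It is a phase-independent $2r$-Lipschitz function of $(\psi_i)_{i\in J}$. Let $\bar\Phi(D)$ be its average over the block rotations (10).

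For the block $b$ of an active window $(x_k,x_{k+1}]$, let $q_b(\lambda)$ be $(\lambda-x_k)/(4\ell)$ truncated to $[0,1]$. On $\mathcal G$, item 3 of Lemma 3 puts (10) in the setting of Lemma 5, with $\Delta=q_b(\Lambda_b)$.

Replace $D$ by another family $D'$ one block at a time, conditioning on the rotations of the other blocks. The dependence on that block is a sum of at most $2^r$ terms $\operatorname{Tr}(\varrho'Q)$. Each $\varrho'$ has trace norm at most one, and each word $Q$ has fewer than $2r$ letters. Lemma 5 therefore gives, on $\mathcal G$,
$$|\bar\Phi(D)-\bar\Phi(D')|\le\frac CN+C\sum_{b,S}\sum_{n\ge0}10^{-n}\Big|\frac1N\sum_{i\in b}(D_S-D_S')_{ii}\,q_b(\lambda_i)^n\Big|. \tag{20}$$

Let $H'$ be an independent copy of $H$. Take $D_j=1_Jf_j(\Lambda)$ and $D_j'=1_Jf_j(\Lambda')$. When $H,H'\in\mathcal G$, the factors $1_J$ have no effect, by item 1 of Lemma 3.

For nonempty $S$, put $h=\prod_{j\in S}f_j$, and let $b'$ be the block of $H'$ in the same window as $b$. The modulus of the sum over $i$ in (20) is at most
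$$\Big|\sum_{i\in b}(hq_b^n)(\lambda_i)-\sum_{i\in b'}(hq_b^n)(\lambda_i')\Big|+|b\triangle b'|+Cn\sum_i|\lambda_i-\lambda_i'|.$$
Each term has $L^p$ norm at most $C(n+1)\sqrt{pN}$. For the first this is Lemma 4. For the third it follows from (3), since each eigenvalue is 1-Lipschitz. For the second, write the step function at each cut as a Lipschitz function plus a bounded function supported in $\mathcal B_{\kappa/4}$, and use (3) and Lemma 4.

For $2\le p\le N$, consecutive members of the list
$$\Phi,\quad\bar\Phi(D),\quad\bar\Phi(D'),\quad\Phi(D',U),\quad\mathbb E[\Phi(D',U)\,|\,H']$$
are now within $C\sqrt{p/N}$ of each other in $L^p$. The first and third comparisons use Lemma 2, the second uses (20), and the last is Theorem 1 in the form (18). The complement of $\mathcal G$ contributes at most $Ce^{-cN/p}$.

The last member is independent of $H$. Hence $\|\Phi-\mathbb E\Phi\|_p\le C\sqrt{p/N}$. Since $|\Phi|\le1$, Markov's inequality concludes the proof. ∎

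### E. Proof of Corollary 3

The function $\chi=\min(1,(2\Gamma/\kappa-1)_+)$ is Lipschitz, equals one on $\mathcal B_\kappa$, and vanishes outside $\mathcal B_{\kappa/2}$. Put $f_t(x)=\chi(x)e^{-itx}$ and $\Phi_t=\operatorname{Tr}[\varrho\bar f_t(H)Af_t(H)]$. For all $t$,
$$|\langle A\rangle_t-\Phi_t|\le2\big(1-\operatorname{Tr}\varrho\chi(H)\big)^{1/2}. \tag{21}$$
The quantity under the root is a Lipschitz function of $H$, and by (5) its mean is at most $\mu_{\rm out}+o(1)$. It exceeds this by a fixed amount only with exponentially small probability.

The support of $\chi$ is covered by boundedly many unit intervals. On each of them, $f_t$ is a constant phase times a function that is 1-Lipschitz in $t$. For each $\varepsilon'>0$, the family $\{f_t:0\le t\le t_*\}$ therefore has an $\varepsilon'$-net of size $C_{\varepsilon'}(1+t_*)$ in the supremum norm. Also, $\Phi_t$ is 2-Lipschitz in $f_t$ for that norm. Theorem 2 and a union bound give
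$$\sup_{0\le t\le e^{cN}}|\Phi_t-\mathbb E\Phi_t|\le\varepsilon/4$$
outside an exponentially small event. With (21), this proves the first claim.

To find the mean at late times, apply (20) with $D=(\bar f_t(\Lambda),f_t(\Lambda))$. Obtain $D'$ by replacing the phases $e^{-it\lambda_i}$ with independent uniform phases. The terms with $S=\{1,2\}$ vanish. The other sums have mean modulus at most $C(n+1)/t+CN^{-1/2}$, by Lemma 4, an integration by parts, and the independence of the new phases. Averaging over those phases, we get
$$\mathbb E\Phi_t=\mathbb E\sum_i\chi(\lambda_i)^2\langle\psi_i|A|\psi_i\rangle\langle\psi_i|\varrho|\psi_i\rangle+O(t^{-1}+N^{-1/2}).$$

Apply Lemma 1 on a fine grid of energies, with $\ell$ arbitrarily small. It replaces $\langle\psi_i|A|\psi_i\rangle$ by $\operatorname{tr}(A|M(\lambda_i)|^2)$, at a total cost $o(1)$. By (5), the expectation on the right is then
$$\int\chi^2\operatorname{tr}(A|M|^2)\,d\mu+o(1).$$
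The integral is within $\mu_{\rm out}$ of $\langle A\rangle_{\rm eq}$. With (21) and $t_0$ large, this proves the second claim.

Finally, suppose that $H_0$ is $\kappa$-regular. Then $\operatorname{Im}M=\Gamma|M|^2\le\Gamma/\kappa^2$, and the support of $\rho$ has bounded length. Hence $\mu(\mathbb R\setminus\mathcal B_{\kappa'})\le C\kappa'$ for every state. It suffices to apply the first part with $\varepsilon/2$ and a small $\kappa'$. ∎

## V. Conclusion

For a GUE interaction of any fixed strength, the eigenvectors of $H_0+W$ concentrate like a Haar distributed basis, for deviations up to order one. This holds in the bulk for every $H_0$, and for the whole basis when the bare spectrum is regular. For initial states with little weight outside the bulk, the averaged dynamics, which the fourth moments of [1] describe, is then followed by a single sample for exponentially long times.

We have not optimised the dependence of the constants on $\kappa$. When the coupling vanishes as $N$ grows, we expect the number of levels under the Lorentzian to replace $N$ in the exponent. This regime, like banded and non-Gaussian interactions, is not covered by the present proof.
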